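# Independent increments and the frequency of interim looks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsiatis and Davidian showed that sequentially computed test statistics can be replaced by linear combinations that have independent increments and are more sensitive to a chosen alternative. A statistic can be recomputed as of any past date without spending type I error, so the analyst may use as many terms as desired. We ask whether enough terms make an inefficient test efficient, and we study this question for Gehan's Wilcoxon test with staggered entry. If the statistic is recorded after every event, the modified statistic is asymptotically equivalent to the optimal weighted logrank statistic. If it is recorded after every $m$ events, where $m\ge3$, the modified test is inefficient unless Gehan's test was already efficient. We identify its limiting efficiency, which then strictly exceeds the supremum over all schedules of finitely many fixed looks. With uniform accrual, rare events and proportional hazards, the efficiency is $8/9$ for Gehan's test, at most $(8-2\sqrt7)/3\approx0.903$ with fixed looks, about $0.934$ for $m=3$, and $1$ for $m=1$.

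**Keywords:** censored survival data, group sequential test, Pitman efficiency, staggered entry, Wilcoxon test

## 1 Introduction

Standard stopping boundaries for clinical trials [1] presume that the monitored statistics have independent increments. Efficient statistics have this property [2,3], as do weighted logrank statistics whose limiting weights do not change with calendar time [4]. Gehan's Wilcoxon statistic [5] weights each event by the size of its risk set. When entry is staggered, that size keeps growing after the event has occurred, and the increments are correlated [6].

Van Lancker et al. [7] restored independent increments for estimators of a common parameter by combining the estimates from successive analyses. Tsiatis and Davidian [8] characterized all linear combinations with independent increments and identified the one best suited to a given alternative. In their simulation with five analyses and proportional hazards, this modification raises the power of Gehan's test from 0.830 to 0.851. The logrank test has power 0.893.

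It is natural to ask whether the remaining gap is due to the use of only five statistics. We distinguish an *analysis*, at which the trial may be stopped, from a *look*, a date as of which Gehan's statistic is computed. Looks can be reconstructed from the current data, so a trial with five analyses may have hundreds of looks.

Available theory does not settle what these looks contribute. The number of looks is fixed in [7,8] and in recent work on monitoring pairwise comparison statistics [9,10]. The functional limit theorems of Slud [11] and Gu and Lai [12] cover continuous monitoring, but weak convergence does not control linear combinations whose coefficients change from one event to the next. The closest antecedent of our positive result appears to be Mason's [13] approximation of linear rank statistics by sequential rank statistics. That work concerns uncensored data, where the comparisons among the subjects already observed are never updated.

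In this article, we let the number of looks grow with the sample size. We show that a look after every event recovers all of the lost efficiency, and that a look after every third event, or less often, does not. Section 2 states the result, and Section 3 proves the efficiency comparisons. Section 4 gives closed forms for proportional hazards and delayed effects. The large sample arguments are in the appendices.

## 2 Statistical framework and main result

We adopt the setting of [8]. Subjects $i=1,\ldots,n$ have iid entry times $E_i$, treatment indicators $Z_i$ and event times $T_i$, with $P(Z=1)=\pi\in(0,1)$ and $E$ independent of $(Z,T)$. Censoring is administrative. Write $X=(E,T)$, with generic value $x=(e,u)$, and let $C=E+T$ be the calendar time of the event.

Entry times have distribution function $F$ and a density $f$ that is continuous and positive on $[0,A]$ and zero elsewhere. Under the null hypothesis $H_0$, both arms have a positive, continuously differentiable hazard $\lambda$ on $[0,\infty)$, with cumulative hazard $\Lambda$, survival function $S$ and density $p$. The density $r$ of $C$ is then continuous and positive on $(0,\infty)$. Expectations $\mathbb E$, inner products $\langle\cdot,\cdot\rangle$ and $L^2$ norms $\|\cdot\|$ refer to $H_0$.

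Under the target alternatives, treatment 0 has hazard $\lambda(u)$ and treatment 1 has hazard $\lambda(u)\exp\{\delta_nh(u)\}$, where $n^{1/2}\delta_n\to\tau$. The specified function $h$ is bounded and has finitely many discontinuities. For a function $\phi(e,u)$, define the martingale integral

$$
M_t\phi=\phi(E,T)I(C\le t)-\int_0^T\phi(E,u)I(E+u\le t)\lambda(u)\,du,
$$

which satisfies $\|M_t\phi\|^2=\mathbb E\{\phi^2(X)I(C\le t)\}$. Put $g_t=M_th$ and $\mathcal I^*(t)=\|g_t\|^2$.

The efficient test at time $t$ uses the weighted logrank statistic

$$
U_n(t)=n^{-1/2}\sum_i(Z_i-\pi)\hat g_i(t),
$$

where $\hat g_i(t)$ is $g_t(X_i)$ with $\Lambda$ replaced by the pooled Nelson–Aalen estimator at time $t$. Its asymptotic variance is $\pi(1-\pi)\mathcal I^*(t)$.

The order of $T_i$ and $T_l$ becomes known at calendar time $R_{il}=\min(T_i,T_l)+\max(E_i,E_l)$. In terms of the scores of Mantel [14], Gehan's statistic is

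$$
G_n(t)=n^{-1/2}\sum_i(Z_i-\pi)s_i(t),\qquad s_i(t)=n^{-1}\sum_l\operatorname{sign}(T_l-T_i)I(R_{il}\le t).
$$

For vectors in $\mathbb R^n$, let $\langle v,v'\rangle_n=n^{-1}\sum_iv_iv_i'$, with norm $\|\cdot\|_n$. At an analysis at time $t$, collect the values $G_n(t_k)$ from all looks $t_k\le t$ into a vector $\underline G$, and set

$$
\hat{\mathcal V}(j,k)=\langle s(t_j),s(t_k)\rangle_n,\qquad \hat\mu_k=\langle s(t_k),\hat g(t)\rangle_n .
$$

The modified statistic of [8] and its estimated information are

$$
Y_n(t)=\hat\mu^T\hat{\mathcal V}^{-}\underline G,\qquad \hat{\mathcal I}_n(t)=\hat\mu^T\hat{\mathcal V}^{-}\hat\mu, \tag{1}
$$

where $\hat{\mathcal V}^-$ is the Moore–Penrose inverse.

For finitely many fixed looks, $\hat{\mathcal V}$ and $\hat\mu$ have the same limits as the estimators in [8], up to constant factors. We use these versions because $\pi(1-\pi)\hat{\mathcal V}$ is the exact null covariance matrix of $\underline G$ given the blinded data, however many looks there are. Treatment assignments enter (1) only through Gehan's statistics.

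If $y(t)$ is the orthogonal projection of $\hat g(t)$ on the span $L_n(t)$ of the vectors $s(t_k)$, $t_k\le t$, then

$$
Y_n(t)=n^{-1/2}\sum_i(Z_i-\pi)y_i(t),\qquad\hat{\mathcal I}_n(t)=\|y(t)\|_n^2. \tag{2}
$$

Let $\mathcal T$ be a finite set of analysis times at which $\mathcal I^*(t)>0$. A schedule with *group size* $m$ has its first look at a fixed time $t_0$, where $0<t_0<\min(A,\min\mathcal T)$, and a further look at every $m$th event thereafter. We write $m=\infty$ for any sequence of group sizes with $m_n\to\infty$ and $m_n/n\to0$.

**Theorem 1.** *The following hold under $H_0$, for which $\tau=0$, and under the target alternatives.*

*(a) If there is a look at every event, then $Y_n(t)-U_n(t)\to0$ and $\hat{\mathcal I}_n(t)\to\mathcal I^*(t)$ in probability for each $t\in\mathcal T$.*

*(b) For group size $3\le m\le\infty$, $\hat{\mathcal I}_n(t)$ converges in probability to the constant $\mathcal I_m(t;t_0)$ defined in (5). The statistics $Y_n(t)$, $t\in\mathcal T$, are jointly asymptotically normal with means $\tau\pi(1-\pi)\mathcal I_m(t;t_0)$ and covariances $\pi(1-\pi)\mathcal I_m\{\min(t,t');t_0\}$. In particular, they have asymptotically independent increments.*

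*(c) Let $\mathcal E_m(t)=\sup_{t_0}\mathcal I_m(t;t_0)/\mathcal I^*(t)$. Then $\mathcal E_\infty(t)$ is also the supremum of the efficiency of (1) over all finite sets of fixed looks. Unless $h(u)$ is proportional to $S(u)F(t-u)$ almost everywhere on $(0,t)$,*

$$
\mathcal E_\infty(t)<\mathcal E_m(t)<1\qquad\text{for every }3\le m<\infty.
$$

The exception in (c) is exactly the case in which $G_n(t)$ is efficient without modification.

## 3 Efficiency of the modified tests

### 3.1 Limiting form of the linear combinations

Consider a subject with data $x=(e,u)$. There are four kinds of comparison with another subject $x'=(e',u')$.

- If $u'>u$ and $e'<e$, the comparison is settled at the first subject's event. This kind has probability $w(x)=S(u)F(e)$.
- If $u'<u$ and $e'>e$, it is settled at the second subject's event. Write $\psi(x,x')=I(u'<u,\ e'>e)$.
- The two remaining kinds, which we call *concordant*, are settled between events.

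The concordant comparisons change the expected score at calendar time $s$ at the rate

$$
\kappa_s(x)=S(u)f(s-u)I(e+u<s)-F(e)p(s-e)I(e<s<e+u).
$$

We next describe the limiting group of events between two looks. Given $C$, draw $m-1$ further independent copies of $X$ from its conditional distribution. Let $\Gamma$ be an independent gamma variable with shape $m$ and mean one, representing the standardized time between the looks. Let $\Theta$ consist of $\Gamma$ and the $m$ points, sorted by entry time. For $m=\infty$, put $\Gamma=1$ and $\Theta=(C,1)$.

A *coefficient* is a function $a=a(\Theta)$ that vanishes unless $t_0<C\le t$. Weighting the increments of Gehan's statistic by $a$ gives, in the limit, the score

$$
\mathcal Aa=a\,w(X)+(\mathcal Ka)(X),\qquad
(\mathcal Ka)(x)=\mathbb E\left[a\left\{\frac{\Gamma\kappa_C(x)}{r(C)}-\psi(x,X)\right\}\right]. \tag{3}
$$

When $a$ depends only on $C$, adding the four kinds of comparison gives

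$$
\mathcal Aa=M_t\phi_a,\qquad \phi_a(e,u)=S(u)\left\{a(e+u)F(e)+\int_e^Aa(e'+u)\,dF(e')\right\}. \tag{4}
$$

Let $\sigma_s=M_s\{S(u)F(s-u)\}$ be the limiting Gehan score at time $s$. By (4), $\mathcal A\,I(t_0<C\le s)=\sigma_s-\sigma_{t_0}$.

Let $\mathcal L_m(t;t_0)$ be the closed span of $\sigma_{t_0}$ and all $\mathcal Aa$ with $a$ bounded. With $\Pi_t$ the projection on this space, define

$$
\mathcal I_m(t;t_0)=\|\Pi_tg_t\|^2. \tag{5}
$$

These spaces increase as $t_0\downarrow0$. If $\mathcal L_m(t)$ is the closure of their union, then $\mathcal E_m(t)\mathcal I^*(t)$ is the squared norm of the projection of $g_t$ on $\mathcal L_m(t)$.

Because step functions are dense, $\mathcal L_\infty(t)$ is the closed span of $\{\sigma_s:s\le t\}$. For fixed looks, the limiting information in (1) is the squared norm of the projection of $g_t$ on the span of the $\sigma_{t_k}$. This proves the first assertion of (c). By (4), we also have $\mathcal L_\infty(t)\subset\mathcal L_m(t)$.

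Let $\mathcal N_s$ be the closed subspace of variables that depend only on $E$ on the event $\{C>s\}$. For $s\le t$, the martingale property says that $M_s\phi$ is the projection of $M_t\phi$ on $\mathcal N_s$. Inspection of $\kappa$ and $\psi$ shows that $\mathcal L_m(s)\subset\mathcal N_s$. Hence

$$
\langle\Pi_sg_s,\Pi_tg_t\rangle=\langle\Pi_sg_s,g_t\rangle=\mathcal I_m(s;t_0),\qquad s\le t. \tag{6}
$$

Appendix B proves part (b). It also shows that for every $m\ge1$, even if the look at $t_0$ is omitted,

$$
\hat{\mathcal I}_n(t)\ge\mathcal I_m(t;t_0)-o_P(1). \tag{7}
$$

Throughout, $\lesssim$ denotes inequality up to a constant factor.

### 3.2 A look after every event

At an event, Gehan's statistic jumps by a multiple of the difference between the subject's treatment indicator and the mean indicator in the *current* risk set. The logrank statistic uses the risk set at the time of analysis, so rescaling the jumps does not reproduce it. We show instead that anything orthogonal to all the increments is orthogonal to $g_t$.

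For square integrable $\rho=\rho(X)$, define

$$
V_u(e)=\int_u^\infty\rho(e,v)p(v)\,dv,\qquad (\mathsf HV)(e)=\frac1{F(e)}\int_0^eV\,dF.
$$

By Hardy's inequality, $\mathsf H$ has norm at most 2 on $L^2\{(0,b),dF\}$ for every $b$. Since $\mathbb E\{\rho(X)\psi(X,x)\}=F(e)\mathsf HV_u(e)$, Fubini's theorem gives

$$
\langle\rho,\mathcal Aa\rangle=\mathbb E\big[a\{w(X)D(X)+\Gamma q(C)\}\big], \tag{8}
$$

where

$$
D(e,u)=\rho(e,u)-\frac{\mathsf HV_u(e)}{S(u)},\qquad q(c)=\frac{\langle\rho,\kappa_c\rangle}{r(c)}.
$$

The $L^2(dF)$ norm of $V_u$ is at most $\|\rho\|$, so $D$ is square integrable on $\{C\le t\}$.

**Lemma 1.** *If $D=0$ almost surely on $\{C\le t\}$ and $q=0$ almost everywhere on $(0,t)$, then $\langle\rho,g_t\rangle=0$.*

*Proof.* Because $D=0$, we have $V_u=V_0-\int_0^u\lambda(v)\mathsf HV_v\,dv$ on $\{e<t-u\}$. For each $b<t$, this is a linear differential equation in $L^2\{(0,b),dF\}$ for $u\le t-b$. Hence

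$$
V_u(e)=[\exp\{-\Lambda(u)\mathsf H\}V_0](e)\quad\text{for almost all }(e,u)\text{ with }e+u<t. \tag{9}
$$

Substituting $S(u)\rho(\cdot,u)=\mathsf HV_u$ in the first term of $\langle\rho,\kappa_s\rangle$ gives

$$
\langle\rho,\kappa_s\rangle=\int_0^sF(e)p(s-e)\{\mathsf H^2V_{s-e}(e)-V_{s-e}(e)\}\,dF(e).
$$

Put $\zeta=V_0-\mathsf H^2V_0$ and $\Psi(u,e)=p(u)[\exp\{-\Lambda(u)\mathsf H\}\zeta](e)$. Then $q=0$ implies

$$
\int_0^sF(e)\Psi(s-e,e)\,dF(e)=0\quad\text{for almost all }s<t. \tag{10}
$$

The exponential series shows that $\Psi(0,e)=\lambda(0)\zeta(e)$ and that $|\partial_u\Psi(u,e)|\lesssim\zeta^*(e)$ for $u\le t$, where

$$
\zeta^*=\exp[\{1+\Lambda(t)\}\mathsf H]\,|\zeta|.
$$

By Fubini's theorem, the left side of (10) is therefore absolutely continuous in $s$. Differentiating yields, for almost all $s<\min(A,t)$,

$$
\lambda(0)f(s)F(s)\zeta(s)=-\int_0^sF(e)\,\partial_u\Psi(s-e,e)\,dF(e).
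$$

Now $F(e)\le F(s)$, and $f$ is bounded below on $[0,A]$. The Cauchy–Schwarz and Hardy inequalities thus give $\zeta^2(s)\lesssim\int_0^s\zeta^2\,dF$. By Gronwall's inequality, $\zeta=0$ on $(0,\min(A,t))$.

In the variable $z=F(e)$, the equation $V_0=\mathsf H^2V_0$ implies $\{z(zV_0)'\}'=V_0$. Its solutions are combinations of $1$ and $z^{-2}$. Square integrability forces $V_0$ to equal a constant $v_0$.

By (9), $V_u=v_0S(u)$, so $\rho=v_0$ on $\{C\le t\}$. Also $\mathbb E(\rho-v_0\mid E)=0$ on $\{E<t\}$. On $\{C>t\}$, the score $g_t$ is a function of $E$ that vanishes for $E\ge t$. Therefore $\langle\rho-v_0,g_t\rangle=0$, and the lemma follows because $\mathbb Eg_t=0$. ∎

*Proof of Theorem 1(a).* Take $m=1$. Let $\rho(X)$ be the residual from projecting $g_t$ on the closed span of the $\mathcal Aa$, where $a$ ranges over bounded coefficients that depend on $X$ alone and $t_0>0$ is arbitrary. By (8), $D=-q(C)/w$ on $\{C\le t\}$. However, for every $c>0$,

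$$
\mathbb E(w^{-2}\mid C=c)\ge\frac1{r(c)}\int_0^{c}\frac{p(c-e)}{F^2(e)}\,dF(e)=\infty.
$$

Since $D$ is square integrable, $q=0$, and hence $D=0$. Lemma 1 gives $\|\rho\|^2=\langle\rho,g_t\rangle=0$. Thus $\mathcal I_1(t;t_0)\to\mathcal I^*(t)$ as $t_0\downarrow0$.

With a look at every event, (7) applies for every $t_0>0$. Because $\|\hat g(t)\|_n^2\to\mathcal I^*(t)$ in probability (Appendix B), we obtain

$$
\|\hat g(t)-y(t)\|_n^2=\|\hat g(t)\|_n^2-\hat{\mathcal I}_n(t)=o_P(1).
$$

Given the $X_i$, the null second moment of $Y_n(t)-U_n(t)$ is $\pi(1-\pi)$ times this quantity. This proves (a) under $H_0$, and contiguity extends it to the alternatives. ∎

### 3.3 Looks after groups of events

The preceding argument exploits events with very small risk sets. These barely make the statistic jump, and so they expose its movement between events. Groups of three or more events are too rarely small in this sense.

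Fix $0<\epsilon<\min(A,t)$ and put $\omega^2=\mathbb E(w^2\mid\Theta)$. Uniformly for $c\in[\epsilon,t]$, we have $P(w\le z\mid C=c)\lesssim z$. For $m=3$, it follows that $P(\omega\le z\mid C=c)\lesssim z^3$, whence

$$
\sup_{\epsilon\le c\le t}\mathbb E(\omega^{-5/2}\mid C=c)<\infty. \tag{11}
$$

Jensen's inequality, applied to the average over triples in a group, gives the same bound for all $3\le m\le\infty$.

Let $\mathcal D_\epsilon$ be the Hilbert space of coefficients supported on $\{\epsilon<C\le t\}$, with norm $\|aw\|=\|a\omega\|$. The kernel in (3) is bounded by a multiple of $1+\Gamma$. By (11), $\mathcal K$ is a Hilbert–Schmidt operator on $\mathcal D_\epsilon$, and so it is compact.

**Lemma 2.** *Let $3\le m\le\infty$ and $a\in\mathcal D_\epsilon$. If $\mathcal Aa-M_th\in\mathcal N_\epsilon$, then $a$ equals a constant $a_0$ on $\{\epsilon<C\le t\}$, and $h(u)=a_0S(u)F(t-u)$ almost everywhere on $(0,t)$. The case $h=0$ is allowed.*

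*Proof.* On $\{\epsilon<C\le t\}$, the hypothesis makes $aw$, and hence $a$, a function of $X$ alone. But $a$ is symmetric in at least two points that are iid given $C$. It must therefore be a function of $C$.

By (4), $M_t(\phi_a-h)$ belongs to $\mathcal N_\epsilon$, so it equals $M_\epsilon(\phi_a-h)$. The variance formula for $M_t$ gives $\phi_a(e,u)=h(u)$ for almost all $(e,u)$ with $0<e<A$ and $\epsilon<e+u<t$.

For almost every $u$, this identity shows that $a(e+u)F(e)$ has an absolutely continuous version in $e$. Differentiating the identity gives $a'(e+u)F(e)=0$. Thus $a$ is almost everywhere constant on the interval from $\max(\epsilon,u)$ to $\min(A+u,t)$. These intervals overlap and cover $(\epsilon,t)$, so $a=a_0$ there. Substitution in (4) gives the form of $h$. ∎

*Proof of Theorem 1(c).* Let $\mathcal Q$ be the projection on the orthogonal complement of $\mathcal N_\epsilon$. For $a\in\mathcal D_\epsilon$,

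$$
\mathcal Q(aw)=aw-I(C>\epsilon)\,\mathbb E(aw\mid E,C>\epsilon).
$$

The variable $aw$ vanishes on $\{C>t\}$, and $P(C>t\mid E,C>\epsilon)\ge S(t)$. The Cauchy–Schwarz inequality therefore gives $\|\mathcal Q(aw)\|^2\ge S(t)\|aw\|^2$. Hence $\mathcal Q\mathcal A$ is a compact perturbation of an operator that is bounded below on $\mathcal D_\epsilon$, and its range is closed.

The map $\mathcal Q$ annihilates $\mathcal L_m(\epsilon)$, so this range contains $\mathcal Q\mathcal L_m(t)$. If $\mathcal E_m(t)=1$, then $g_t\in\mathcal L_m(t)$, and thus $\mathcal Aa-g_t\in\mathcal N_\epsilon$ for some $a\in\mathcal D_\epsilon$. By Lemma 2, this happens only in the exceptional case.

Finally, suppose that $m<\infty$ and $\mathcal E_m(t)=\mathcal E_\infty(t)$. The residual $\rho(X)$ from projecting $g_t$ on $\mathcal L_\infty(t)$ is then orthogonal to $\mathcal L_m(t)$. If $X^{(1)},\ldots,X^{(m)}$ are the unsorted points of $\Theta$, (8) gives

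$$
m^{-1}\sum_{j=1}^m w(X^{(j)})D(X^{(j)})+\Gamma q(C)=0\quad\text{on }\{C\le t\}.
$$

The variable $\Gamma$ is nondegenerate and independent of the points, so $q=0$. The points are iid given $C$, so $D=0$ as well. Lemma 1 yields $\rho=0$, which again is possible only in the exceptional case. ∎

## 4 Examples

### 4.1 Preliminaries

Let entry be uniform on $[0,1]$, let the analysis be at $t=1$, and let the hazard be a constant $\lambda$. We compute the rare event limit $\mathcal E_m^0=\lim_{\lambda\downarrow0}\mathcal E_m(1)$.

Introduce a reference measure under which $C$ has density $c$ on $(0,1)$, the entry times in a group are $CU_1,\ldots,CU_m$ with $U_j$ iid uniform, and $\Gamma$ is as before. A subscript 0 refers to this measure. Put $\bar U=m^{-1}\sum U_j$, $Q=m^{-1}\sum U_j^2$, and

$$
\alpha=1-\mathbb E(\bar U^2/Q),\qquad\eta=\mathbb E(\bar U/Q),\qquad\chi=(1+m^{-1})\mathbb E(1/Q).
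$$

For $m=\infty$, these constants are $1/4$, $3/2$ and $3$. Define

$$
\mathcal A_0a=aE+\beta(C),\qquad\beta(c)=\int_c^1\mathbb E_0(a\Gamma\mid C=s)\,ds.
$$

We claim that, for $m\ge3$,

$$
\mathcal E_m^0=1-\inf_a\|h-\mathcal A_0a\|_0^2\big/\|h\|_0^2. \tag{12}
$$

On $\{C\le1\}$, the law of $(X,\Theta)$ has density $\lambda\{1+O(\lambda)\}$ with respect to the reference measure. Let $a^*(s)=\mathbb E_0\{|a|(1+\Gamma)\mid C=s\}$. Because $\chi<\infty$, we have $\int_0^1s^3a^*(s)^2ds\lesssim\|aE\|_0^2$. Hardy's inequality gives the same bound for $\int_0^1c(\int_c^1a^*)^2dc$.

It follows that $aw$ plus the contribution of the first term of $\kappa$ equals $\mathcal A_0a$, up to an error of $\|\cdot\|_0$ norm $O(\lambda)\|aE\|_0$. The other two terms of (3) are bounded by a multiple of

$$
\lambda\int_e^1sa^*(s)\,ds\lesssim\lambda|\log e|^{1/2}\|aE\|_0,
$$

where $e$ is the entry time. The integral term in $g_1$ is $O(\lambda)$. Hence

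$$
\lambda^{-1/2}\|g_1-\mathcal Aa\|=\|h-\mathcal A_0a\|_0+O(\lambda^{1/2})(1+\|aE\|_0).
$$

Minimizing over the value of $a$ within each group shows that $\|\mathcal A_0a\|_0^2\ge\alpha\|\beta\|_0^2$. Since $\alpha>0$, we get $\|aE\|_0\lesssim\|\mathcal A_0a\|_0$. Both minimizations can thus be restricted to a bounded set, which proves (12).

For $m=2$, the same expansion for each fixed bounded $a$ shows that the right side of (12) is a lower bound for the lower limit of $\mathcal E_2(1)$.

### 4.2 Proportional hazards

Take $h=1$ and put $v=1-\beta$, so that $v(1)=1$. At time $c$, the squared residual has conditional mean

$$
\alpha v^2+\mathbb E\{Q(ca-v\bar U/Q)^2\}.
$$

Minimizing subject to $\mathbb E(a\Gamma)=v'(c)$ gives $\alpha v^2+(cv'-\eta v)^2/\chi$, by the Cauchy–Schwarz inequality. With $\gamma=\{(\eta+1)^2+\alpha\chi\}^{1/2}-1$, integration by parts gives

$$
\int_0^1c\{\alpha\chi v^2+(cv'-\eta v)^2\}\,dc=\int_0^1c(cv'-\gamma v)^2dc+(\gamma-\eta)v^2(1). \tag{13}
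$$

The infimum is approached by $v=\max(c,t_0)^\gamma$ as $t_0\downarrow0$. Since $\|h\|_0^2=1/2$,

$$
\mathcal E_m^0=1-\frac{2(\gamma-\eta)}{\chi},\qquad 3\le m\le\infty.
$$

For $m=\infty$, we have $\gamma=\sqrt7-1$ and $\mathcal E^0_\infty=(8-2\sqrt7)/3$. For $m=3$, evaluation of the integrals gives $\alpha\approx0.1958$, $\eta\approx1.8225$ and $\chi\approx7.674$, so $\mathcal E_3^0\approx0.934$.

For $m=2$, we have $\mathbb E(1/Q)=\infty$. Take

$$
a=\frac{I(C>1-\epsilon)}{\epsilon}\,\frac{Q^{-1}I(Q>z)}{\mathbb E\{Q^{-1}I(Q>z)\}}.
$$

Then $0\le\beta\le1$, with $\beta=1$ on $(0,1-\epsilon)$, while $\|aE\|_0\to0$ as $z\downarrow0$. Hence $\mathcal E_2^0=1$. In this limit, the loss begins exactly at group size three.

### 4.3 Delayed treatment effect

Take $h(u)=I(u>d)$ with $0\le d<1$. Gehan's test has limiting efficiency $\langle h,E\rangle_0^2/(\|h\|_0^2\|E\|_0^2)=8(1-d)^4/9$.

For $m=\infty$, we have $a=-\beta'$. Write $\beta=c^\gamma z(c)$ with $\gamma=\sqrt7-1$. Applying (13) with $v=-\beta$, and integrating by parts, gives

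$$
\|\mathcal A_0a\|_0^2=\frac13\int_0^1c^{3+2\gamma}z'(c)^2\,dc,\qquad
\langle h,\mathcal A_0a\rangle_0=-2\int_d^1z'(c)\int_d^cs^\gamma(s-d)\,ds\,dc.
$$

Maximizing the squared correlation by the Cauchy–Schwarz inequality yields

$$
\mathcal E_\infty^0=\frac{24}{(1-d)^2}\int_d^1c^{-3-2\gamma}\left\{\int_d^cs^\gamma(s-d)\,ds\right\}^2dc.
$$

This is at most $6(1-d)^3/(5d^3)$. The best efficiency with fixed looks can therefore be arbitrarily small, although a look at every event gives efficiency one. Table 1 lists some values.

**Table 1.** Rare event efficiency relative to the optimal weighted logrank test.

| Delay $d$ | Gehan's test | Supremum over fixed looks | Look at every event |
|---|---|---|---|
| 0 | 0.89 | 0.90 | 1 |
| 0.2 | 0.36 | 0.46 | 1 |
| 0.5 | 0.06 | 0.12 | 1 |

## 5 Discussion

The simulation design in [8] satisfies our conditions. Theorem 1 shows that no number of additional fixed looks would close its asymptotic gap between the modified Gehan test and the logrank test. The missing information is nevertheless present in the path of Gehan's statistic, and the same formula (1) extracts it when there is a look at every event. The limits in the sample size and in the number of looks do not commute.

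For a single survival endpoint, the practical course is to compute the weighted logrank statistic directly. The result is also relevant to prioritized pairwise comparisons over shared follow-up [10], of which Gehan's statistic is the one-endpoint case. It shows that orthogonalizing over fixed looks cannot be relied on to remove the inefficiency of such statistics.

Two cases are not fully resolved. For $m=2$, we have proved only the lower bound (7). For $m\ge3$, the limit theorem holds the first look at a fixed $t_0>0$, although the efficiency gap is uniform in $t_0$. All of our results are asymptotic and concern the covariance and mean estimators in (1). We have not studied the rate of convergence in part (a).

## Appendix A: Uniform approximation of the increments

We work under $H_0$ with $t_0>0$ fixed, and put $t^*=\max\mathcal T$. For each look $t_k\le t^*$ with $k\ge1$, let $J_k=(t_{k-1},t_k]$. Let $B_k$ be the group of subjects whose events fall in $J_k$. In finite sample formulas, $m$ stands for $m_n$ when the group size diverges.

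For $i\in B_k$, put

$$
\Gamma_i=n\,r(t_k)|J_k|/m,\qquad \omega_i^2=m^{-1}\sum_{l\in B_k}w^2(X_l).
$$

Let $\Theta_i$ consist of $\Gamma_i$ and the sorted data of $B_k$ if $m$ is fixed, and let $\Theta_i=(t_k,\Gamma_i)$ otherwise. Subjects in no group receive an isolated dummy value of $\Theta_i$, as does $\Theta$ when $C\notin(t_0,t^*]$. Let $\nu_n$ be the empirical law of the $(X_i,\Theta_i)$ and $\nu$ the law of $(X,\Theta)$. A function is identified with its vector of sample values.

**Lemma 3.** *With sums taken over subjects in groups:*

*(i) $\max_k|J_k|=O_P\{(m+\log n)/n\}$, and $\nu_n\to\nu$ weakly in probability.*

*(ii) $n^{-1}\sum\Gamma_i^{11}=O_P(1)$. If $m\ge3$, then also $n^{-1}\sum\omega_i^{-5/2}=O_P(1)$.*

*(iii) If $m_n\to\infty$ and $\phi$ is bounded and continuous, the group averages of $\phi(X_i)$ differ from $\mathbb E\{\phi(X)\mid C=t_k\}$ by $o_P(1)$ in $\|\cdot\|_n$.*

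*Proof.* Let $F_C$ be the distribution function of $C$. Given the number of events by $t_0$, the later values $F_C(C_i)$ are iid uniform on $(F_C(t_0),1)$. Their spacings, multiplied by $n$, can be represented as iid standard exponential variables times a common factor $1+o_P(1)$ [15]. Chernoff's bound gives the claim about $|J_k|$.

Since $r$ is continuous and positive on $[t_0,t^*]$, the group values of $\Gamma_i$ are iid gamma variables with shape $m$ and mean one, up to factors that tend uniformly to one. This gives the first bound in (ii). Moreover, $t_k$ is uniformly within $o_P(1)$ of $F_C^{-1}\{F_C(t_0)+km/n\}$.

Given all the $C_i$, the $X_i$ are independent. Their conditional laws depend weakly continuously on $C_i\in[t_0,t^*]$. Chebyshev's inequality, applied conditionally on the $C_i$ and then to the gamma variables, gives the convergence of $\nu_n$. The conditional step also gives (iii). The argument for (11), applied given the $C_i$, bounds the mean of $\omega_i^{-5/2}$ uniformly, which completes (ii). ∎

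Call $a\in\mathbb R^n$ *grouped* if it has a common value $a^{(k)}$ on each $B_k$ and is zero elsewhere. Define

$$
\mathcal A_na=\sum_ka^{(k)}\{s(t_k)-s(t_{k-1})\},
$$

$$
\mathcal K_na(x)=\sum_ka^{(k)}\int_{J_k}\kappa_s(x)\,ds-n^{-1}\sum_la_l\psi(x,X_l).
$$

**Lemma 4.** *Uniformly over grouped vectors $a$,*

$$
\|\mathcal A_na-aw-\mathcal K_na\|_n\le O_P(n^{-1/2}\log^2n)\,\|a\|_n.
$$

*Proof.* Split the comparisons as in Section 3.1. The first kind contributes $a_i\hat w_i$, where $\hat w_i=n^{-1}\#\{l:T_l>T_i,\ E_l<E_i\}$. By Hoeffding's inequality, $\max_i|\hat w_i-w(X_i)|=O_P\{(\log n/n)^{1/2}\}$. The second kind contributes exactly the term in $\psi$.

For an interval $J$, let $\xi_{il}(J)=\operatorname{sign}(T_l-T_i)I(R_{il}\in J)$ if the pair is concordant, and zero otherwise. Its mean given $X_i$ is $\int_J\kappa_s(X_i)ds$. Put

$$
N_i(J)=n^{-1}\sum_{l\ne i}\left\{\xi_{il}(J)-\int_J\kappa_s(X_i)\,ds\right\}.
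$$

Omitting $l=i$ causes an error of $O_P(n^{-1}\log n)\|a\|_n$. It remains to bound $\sum_ka^{(k)}N(J_k)$.

For $j\le\lceil5\log_2n\rceil$, divide $(0,t^*]$ into $2^j$ cells of length $\ell_j$. Let $N^{(j)}$ be the matrix with entries $N_i(J)$, as $J$ ranges over these cells. We claim that its operator norm satisfies

$$
\mathbb E\|N^{(j)}\|_{\rm op}\lesssim\{\log n\,(\ell_j+n^{-1}\log n)\}^{1/2}. \tag{14}
$$

We use a standard decoupling device [16]. Place each subject in a set $\mathcal S$ independently with probability $1/2$. Then $N^{(j)}$ is four times the average, over $\mathcal S$, of the matrix that retains only the terms with $i\in\mathcal S$ and $l\notin\mathcal S$. By Jensen's inequality, it suffices to bound the latter matrix.

Given $\mathcal S$ and the data of its members, this matrix is $n^{-1}\sum_{l\notin\mathcal S}(\Xi_l-\mathbb E\Xi_l)$, where the matrices $\Xi_l=\{\xi_{il}(J)\}_{i\in\mathcal S,J}$ are independent. Each row of $\Xi_l$ has at most one nonzero entry. Thus $\|\Xi_l\|_{\rm op}^2$ is the largest number of nonzero entries in a column.

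For a concordant pair, $R_{il}$ is $T_i+E_l$ or $E_i+T_l$. The column count is therefore at most $2W$, where $W$ is the largest number of values $E_i,T_i$, $i\in\mathcal S$, in a subinterval of $[0,t^*]$ of length $\ell_j$. Chernoff's bound gives $\mathbb EW\lesssim n\ell_j+\log n$.

The matrix Bernstein inequality [17, Theorem 6.1.1] implies the following. A sum of at most $n$ independent centered $d_1\times d_2$ matrices, each of norm at most $b$, has expected norm at most

$$
b\{2n\log(d_1+d_2)\}^{1/2}+b\log(d_1+d_2)/3.
$$

Taking $b=2(2W)^{1/2}$ proves (14).

Each $J_k$ is a disjoint union of cells, at most two from each level, and at most two end pieces of length at most $t^*n^{-5}$. With probability $1-O(n^{-2})$, no concordant comparison is settled by $t^*$ within that distance of $t_0$ or of an event time. This follows from a union bound over $O(n^3)$ differences, each with bounded density on the relevant range. The end pieces then contribute only their centering terms, which total $O(n^{-4})\|a\|_n$.

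At each level, the coefficients attached to the cells have sum of squares at most $2n\|a\|_n^2/m$. By Lemma 3(i), only levels with $\ell_j=O_P\{(m+\log n)/n\}$ occur. Summing (14) over these $O(\log n)$ levels proves the lemma. ∎

## Appendix B: Asymptotic distribution of the modified statistics

Hoeffding's inequality gives $\|s(t_0)-\sigma_{t_0}\|_n=o_P(1)$. We also have $\|\hat g(t)-g_t\|_n=o_P(1)$. To see this, note that $\int_0^uh\,d(\hat\Lambda-\Lambda)\to0$ in probability uniformly for $u\le t-\epsilon$, by the usual martingale bound. The fraction of subjects followed for longer than $t-\epsilon$ is at most $F(\epsilon)+o_P(1)$. At the $j$th longest follow-up time, $\hat\Lambda\le1+\log(n/j)$. The scores therefore have bounded empirical fourth moments, and those subjects contribute negligibly as $\epsilon\downarrow0$.

To prove convergence in probability, it suffices to consider deterministic sequences of data sets along which the $O_P$ bounds of Appendix A hold with fixed constants and all the $o_P(1)$ terms tend to zero. Lemma 3(iii) is needed only for a countable determining class of functions. Steps 1–3 concern such a sequence. They establish convergence of subspaces in the sense of Mosco [18], with varying measures as in Hutchinson [19].

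A *test function* is a bounded, $\nu$-almost everywhere continuous function of $(X,\Theta)$. A sequence $v_n\in\mathbb R^n$ with bounded norms converges *weakly* to $v\in L^2(\nu)$ if $\langle v_n,\phi\rangle_n\to\langle v,\phi\rangle$ for all test functions $\phi$. It converges *strongly* if also $\|v_n\|_n\to\|v\|$.

Test functions are dense in $L^2(\nu)$. Hence bounded sequences have weakly convergent subsequences, and the inner product of a weakly and a strongly convergent sequence converges to the inner product of their limits.

**Step 1: compactness.** Let $a_n$ be grouped, supported on the groups completed by time $t$, with $n^{-1}\sum_i|a_{ni}|^{10/9}$ bounded. Hölder's inequality and a diagonal argument give a subsequence and a function $a\in L^{10/9}(\nu)$ such that $\langle a_n,\phi\rangle_n\to\mathbb E(a\phi)$ for all test functions. The function $a$ vanishes unless $t_0<C\le t$.

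Replacing a bounded continuous $\phi$ by its group average leaves $\langle a_n,\phi\rangle_n$ unchanged. For fixed $m$, that average is a continuous version of $\mathbb E(\phi\mid\Theta)$. For $m=\infty$, Lemma 3(iii) gives the corresponding approximation. In both cases $\mathbb E(a\phi)=\mathbb E\{a\,\mathbb E(\phi\mid\Theta)\}$, so $a$ is a function of $\Theta$.

Let $\bar\kappa_k(x)$ be the average of $\kappa_s(x)$ over $J_k$. Then

$$
\mathcal K_na_n(x)=n^{-1}\sum_k\sum_{l\in B_k}a_{nl}\left\{\frac{\Gamma_l\bar\kappa_k(x)}{r(t_k)}-\psi(x,X_l)\right\}.
$$

The expression in braces is $O(1+\Gamma_l)$. By Hölder's inequality, these functions are uniformly bounded.

For each $x$, the functions $\kappa_C(x)$ and $\psi(x,X)$ are jointly continuous at $(x,X)$ for almost every $X$. Thus, if $x_n\to x$, the expression in braces at $x_n$ differs from the kernel in (3) by a quantity that tends to zero in $\nu_n$-measure. By Lemma 3(ii), it also tends to zero in $L^{10}(\nu_n)$. Truncating $\Gamma$ now gives $\mathcal K_na_n(x_n)\to\mathcal Ka(x)$.

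The convergence is therefore locally uniform and the limit is continuous. Consequently $\mathcal K_na_n\to\mathcal Ka$ strongly.

**Step 2: the lower bound.** For bounded continuous $a$, take $a_{ni}=a(\Theta_i)$ on the groups completed by $t$, and zero elsewhere. By Lemma 4 and Step 1, $\mathcal A_na_n$ converges strongly to $\mathcal A\{aI(t_0<C\le t)\}$.

Hence a dense subset of $\mathcal L_m(t;t_0)$ consists of strong limits of vectors in $L_n(t)$. The upper limit of the distance from $\hat g(t)$ to $L_n(t)$ is thus at most the distance from $g_t$ to $\mathcal L_m(t;t_0)$. This proves (7).

Applying Lemma 4 to the indicator of $B_1$ shows that $\|s(t_1)-s(t_0)\|_n\to0$. The look at $t_0$ is therefore not needed for this step.

**Step 3: convergence of the projections.** Let $m\ge3$. For grouped $a$, we have $\|aw\|_n=\|a\omega\|_n$. Lemma 3(ii) and Hölder's inequality give

$$
\|a\|_n\lesssim n^{2/5}\|aw\|_n,\qquad n^{-1}\sum_i|a_i|^{10/9}\lesssim\|aw\|_n^{10/9}.
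$$

By the first inequality, the error in Lemma 4 is $o(1)\|aw\|_n$.

Consider $v_n=b_ns(t_0)+\mathcal A_na_n\in L_n(t)$ with $|b_n|+\|a_nw\|_n$ bounded. The second inequality lets us apply Step 1. Along a subsequence, $v_n$ converges weakly to $b\sigma_{t_0}+\mathcal Aa$ with $a\in\mathcal D_{t_0}$, and $v_n-a_nw$ converges strongly. The limit lies in $\mathcal L_m(t;t_0)$, because bounded coefficients are dense in $\mathcal D_{t_0}$ and $\mathcal A$ is continuous there.

We next show that $|b_n|+\|a_nw\|_n$ is bounded whenever $\|v_n\|_n$ is. Otherwise, rescaling gives a subsequence with $|b_n|+\|a_nw\|_n=1$ and $\|v_n\|_n\to0$. Along a further subsequence, $a_nw$ then converges strongly, so that

$$
|b|+\|aw\|=1,\qquad b\sigma_{t_0}+\mathcal Aa=0.
$$

But $\sigma_{t_0}\in\mathcal N_{t_0}$, so Lemma 2 with $h=0$ gives $a=0$. Then $b=0$ as well, a contradiction.

Apply these conclusions to $y(t)$, whose norm is at most that of $\hat g(t)$. Every weak limit point $v$ of $y(t)$ belongs to $\mathcal L_m(t;t_0)$. Since $\hat g(t)-y(t)$ is orthogonal to $L_n(t)$, Step 2 shows that $g_t-v$ is orthogonal to $\mathcal L_m(t;t_0)$. Hence $v=\Pi_tg_t$. Finally,

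$$
\|y(t)\|_n^2=\langle y(t),\hat g(t)\rangle_n\to\|\Pi_tg_t\|^2,
$$

so $y(t)\to\Pi_tg_t$ strongly and $\hat{\mathcal I}_n(t)\to\mathcal I_m(t;t_0)$.

**Step 4: normality.** Under $H_0$, the $Z_i$ are iid given all the $X_i$. Strong convergence implies $\max_iy_i^2(t)/n\to0$. The Lindeberg theorem therefore applies conditionally to the statistics (2), jointly with $n^{-1/2}\sum(Z_i-\pi)g_{t^*}(X_i)$. The limiting covariances are $\pi(1-\pi)$ times the inner products in (6).

The log likelihood ratio of the data available at $t^*$ is

$$
\tau n^{-1/2}\sum_i(Z_i-\pi)g_{t^*}(X_i)+\tau\pi n^{-1/2}\sum_ig_{t^*}(X_i)-\tfrac12\tau^2\pi\mathcal I^*(t^*)+o_P(1).
$$

The second term is asymptotically normal and depends only on the $X_i$. It is asymptotically independent of the preceding statistics, because their conditional limit law is nonrandom. The alternatives are thus contiguous. Le Cam's third lemma and (6) give the limiting means $\tau\pi(1-\pi)\mathcal I_m(t;t_0)$, with unchanged covariances. This proves Theorem 1(b). ∎
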